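# Comparing Semi-bandit Feedback with Full Information in Smoothed Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the cost of best arm identification in combinatorial semi-bandits is due to partial feedback. With $K$ arms, the characteristic time $T^\star$ can exceed its full-information counterpart $T^{\rm full}$ by a factor of order $K$. We show that this loss is atypical for every action set. If arbitrary means are perturbed by Laplace noise of scale $\sigma$, then $\mathbb E[(T^\star-4K/\sigma^2)_+/T^{\rm full}]\le 8e$. The proof applies Hardy's inequality to the objective of the lower-bound problem, viewed as a function of the means.

We then present Perturbed Elimination (`PE`), which needs only a linear maximization oracle. Its error probability, averaged over the perturbation, is at most $\delta$. On most perturbed instances it takes $O((T^{\rm full}+K/\sigma^2)\ln(K/\delta))$ rounds, up to an iterated logarithm. The leading term is nearly optimal even among learners who observe all arms. A variant is $\delta$-PAC on every instance, at the cost of a factor $\sqrt D$ in the term independent of $\delta$, where $D$ is the largest action size.

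## 1 Introduction

Instance-specific lower bounds in pure exploration are max-min programs [GK16]. The inner minimum measures the distance from the instance to one with a different answer. The outer maximum distributes the learner's limited observations among the arms. For combinatorial semi-bandits, Tzeng, Wang, Proutiere and Lu [TWPL23] study the inner value $F_\mu(\omega)$ in its own right. In order to smooth it, they extend it from feasible allocations $\omega$ to all positive vectors.

One point of this larger domain has a statistical meaning: $\omega=\mathbf 1$ describes a learner who sees every arm in every round. How much smaller than $F_\mu(\mathbf 1)$ is the best feasible value? We answer this question for typical $\mu$, by perturbing the means instead of the allocation.

**Best arm identification in combinatorial semi-bandits.** An action set $\mathcal X\subset\{0,1\}^K$ is given. In round $t$ the learner plays $x(t)\in\mathcal X$. It observes those coordinates of an independent $\mathcal N(\mu,I)$ vector for which $x_k(t)=1$. At a stopping time $\tau$ it outputs a guess $\hat\imath$ of $i^\star(\mu)=\arg\max_{x\in\mathcal X}\langle x,\mu\rangle$. Let $\Lambda$ be the set of $\mu$ with a unique maximizer. An algorithm is *$\delta$-PAC* if, for every $\mu\in\Lambda$, it stops almost surely and errs with probability at most $\delta$.

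**The price of partial feedback.** Every $\delta$-PAC algorithm satisfies $\mathbb E_\mu[\tau]\ge T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta)$ [JMKK21, TWPL23]. With full information, the same bound holds with $T^{\rm full}$ in place of $T^\star$. Here
$$T^\star(\mu)^{-1}=\sup_{\omega\in\Sigma}F_\mu(\omega),\qquad T^{\rm full}(\mu)^{-1}=F_\mu(\mathbf 1),\qquad \Sigma=\mathrm{conv}(\mathcal X).$$
The ratio $T^\star/T^{\rm full}$ lies in $[1,K]$. It is at least $(K-1)/2$ when the actions are single arms and all gaps are equal. Our first result is the following (see Theorem 3 for a sharper statement).

**Theorem 1.** *Let $\mu$ be an arbitrary vector plus independent Laplace noise of scale $\sigma$ in each coordinate. For every action set,*
$$\mathbb E\left[\frac{(T^\star(\mu)-4K/\sigma^2)_+}{T^{\rm full}(\mu)}\right]\le 8e .$$

The additive term is of the order of the cost of measuring each arm separately to precision $\sigma$. Beyond that cost, partial feedback loses only a universal constant on average, however small a fraction of the arms each action reveals.

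**The Perturbed Elimination (`PE`) algorithm.** Characteristic times describe the limit $\delta\to0$. At moderate confidence, general algorithms also pay for a union bound over actions, and $\ln|\mathcal X|$ can be of order $D\ln K$, where $D=\max_{x\in\mathcal X}\|x\|_1$. On perturbed instances this union bound can be avoided (see Theorems 4 and 5).

**Theorem 2.** *In the setting of Theorem 1, let $\sigma\le1$, $\delta,\eta\in(0,1/2]$ and $\bar T=T^{\rm full}(\mu)/\eta+K/\sigma^2$. The following hold up to $\ln\ln\bar T$ terms, with probabilities taken over $\mu$ and the run.*

- *With probability at least $1-\delta-\eta$, `PE` returns the best action in $O(\bar T\ln(K/\delta))$ rounds.*
- *Its variant `V-PE` is $\delta$-PAC and does not know $\sigma$. With probability at least $1-2\eta$, it stops in $O\big(\bar T(\ln\delta^{-1}+\sqrt D\ln(K/\eta))\big)$ rounds.*

## 2 Preliminaries

We assume that $|\mathcal X|\ge2$ and that every arm belongs to some action. For $\mu\in\Lambda$, let $\Delta_x=\langle i^\star-x,\mu\rangle$, $\Delta_{\min}=\min_{x\ne i^\star}\Delta_x$ and $S_x=\{k:x_k\ne i^\star_k\}$. Let $\Sigma_+=\Sigma\cap\mathbb R^K_{>0}$. Powers and quotients of vectors are coordinatewise. The symbol $\mathbb P_\mu$ refers to a fixed instance, while $\mathbb P$ and $\mathbb E$ also average over $\mu$.

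### 2.1 The lower-bound problem

The objective has the closed form [TWPL23, Proposition 1]
$$F_\mu(\omega)^{-1}=\max_{x\ne i^\star}\ \frac{2}{\Delta_x^2}\sum_{k\in S_x}\frac1{\omega_k},\qquad\text{and}\qquad T^\star=\inf_{\omega\in\Sigma_+}F_\mu(\omega)^{-1}.\tag{1}$$
Let $T^\star_{>\epsilon}$ be the same infimum with the maximum restricted to actions with $\Delta_x>\epsilon$. An empty maximum is zero.

Let $\rho(\mu)$ be the Euclidean distance from $\mu$ to $\mathbb R^K\setminus\Lambda$. The parameters with the same unique best action as $\mu$ form an open polyhedral cone whose boundary lies outside $\Lambda$. Hence
$$\rho(\mu)=\min_{x\ne i^\star}\frac{\Delta_x}{\sqrt{|S_x|}},\qquad T^{\rm full}=\frac{2}{\rho^2}.\tag{2}$$
The function $\rho$ is 1-Lipschitz and piecewise linear, and $\|\nabla\rho\|_2=1$ almost everywhere.

### 2.2 Margins and the Linear Maximization Oracle

The LM Oracle returns a maximizer of any linear function over $\mathcal X$. A *face* is a subset of $\mathcal X$ obtained by prescribing some coordinates. One call with large weights of the appropriate signs on those coordinates either maximizes over the face or shows that it is empty.

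The *margin* of arm $k$ on a nonempty face $\mathcal Y$ is
$$m_k^{\mathcal Y}(\lambda)=\max_{x\in\mathcal Y:\,x_k=1}\langle x,\lambda\rangle-\max_{x\in\mathcal Y:\,x_k=0}\langle x,\lambda\rangle .$$
It equals $\pm\infty$ if $x_k$ is constant on $\mathcal Y$. Following [CLK+14], define the arm gap $g_k=|m_k^{\mathcal X}(\mu)|=\min_{x:\,k\in S_x}\Delta_x$. Let
$$H_\epsilon=\sum_{k:\,g_k\le\epsilon}g_k^{-2},\qquad H=\sum_k g_k^{-2}.$$
These quantities can be computed with $K+1$ oracle calls.

### 2.3 Smooth priors

A prior is *$\sigma$-smooth* if it has a positive density $p$ with
$$|\ln p(\mu)-\ln p(\lambda)|\le\|\mu-\lambda\|_1/\sigma\quad\text{for all }\mu,\lambda.$$
Laplace perturbations of scale $\sigma$ are $\sigma$-smooth. The coordinates need not be independent.

Gaussian perturbations are also covered. Continue the logarithm of the standard normal density linearly beyond $\pm a$, where $a=\sqrt{2\ln(2K)}$. This gives a larger function, of mass at most $1+e^{-a^2/2}=1+1/(2K)$. So the density of $\mathcal N(\mu_0,s^2I)$ is at most twice that of an $(s/a)$-smooth prior. The bounds of Theorems 3(i) and 4 therefore transfer, with expectations and failure probabilities doubled.

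## 3 Bounding the characteristic time

We compare $T^\star$ with $H_\epsilon$ on every instance, and then $H_\epsilon$ with $T^{\rm full}$ on average.

### 3.1 An allocation based on arm gaps

The following is proved in Appendix A.1, by maximizing $\sum_k g_k^{-2}\ln\omega_k$ over $\Sigma$.

**Proposition 1.** *For all $\mu\in\Lambda$ and $\epsilon>0$,*
$$\max\{T^{\rm full},T^\star_{>\epsilon}\}\le T^\star\le 4H_\epsilon+T^\star_{>\epsilon},\qquad T^\star_{>\epsilon}\le 4K/\epsilon^2 .$$
*In particular, $T^\star\le4H\le4K/\Delta_{\min}^2$.*

The last bound removes the factor $D$ from [TWPL23, Lemma 1]. It is an equality for two single-arm actions.

### 3.2 A Hardy inequality for arm gaps

The gap $g_k$ is the distance from $\mu$ to a change of best action along axis $k$. Hardy's inequality controls inverse squared distances of this kind. It states that if $f$ is Lipschitz on $[0,b]$ and $f(0)=0$, then
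$$\int_0^b\frac{f(t)^2}{t^2}\,dt\le4\int_0^bf'(t)^2\,dt.\tag{3}$$
Indeed, integration by parts bounds the left side by $2\int_0^b ff'/t$, and Cauchy–Schwarz finishes the proof.

**Proposition 2.** *Under a $\sigma$-smooth prior, $\mathbb E[H_\epsilon/T^{\rm full}]\le2e^{\epsilon/\sigma}$ for every $\epsilon>0$.*

**Proof.** Fix an arm $k$ that is not constant on $\mathcal X$, and fix all coordinates of $\mu$ except $\mu_k$. Then $m_k^{\mathcal X}(\mu)=\mu_k-\theta$ for a constant $\theta$, so $g_k=|\mu_k-\theta|$. At $\mu_k=\theta$ two different actions are optimal, so $\rho=0$.

Apply (3) to $\rho$ on each of the segments $\mu_k=\theta\pm t$, $0\le t\le\epsilon$. On each segment, $p$ varies by a factor of at most $e^{\epsilon/\sigma}$. Integrating over the other coordinates gives
$$\mathbb E\big[\rho^2g_k^{-2}\,\mathbb 1\{g_k\le\epsilon\}\big]\le4e^{\epsilon/\sigma}\,\mathbb E[(\partial_k\rho)^2].$$
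Sum over $k$, and use $\sum_k(\partial_k\rho)^2=1$ and (2). ∎

### 3.3 The average price of semi-bandit feedback

**Theorem 3.** *(i) For every action set, every $\sigma$-smooth prior and every $\epsilon>0$,*
$$\mathbb E\left[\frac{T^\star-T^\star_{>\epsilon}}{T^{\rm full}}\right]\le8e^{\epsilon/\sigma}.$$
*(ii) Let $\mu\sim\mathcal N(0,I)$ and $w=\mathbb E\max_{x\in\mathcal X}\langle x,\mu\rangle$. Let $d$ be the largest Hamming distance between adjacent vertices of $\Sigma$. Then*
$$\mathbb E\big[T^\star/T^{\rm full}\big]\le8+32Kd/w^2 .$$

Part (i) follows from Propositions 1 and 2, and it gives Theorem 1 with $\epsilon=\sigma$. It shows that on average $T^\star$ is within a constant factor of $\max\{T^{\rm full},T^\star_{>\sigma}\}$. Partial feedback is thus expensive only for rejecting actions whose gap exceeds the scale of the perturbation. Part (ii) is proved in Appendix A.2.

**Spanning trees.** In the complete graph on $n$ vertices, a spanning tree reveals a fraction $2/n$ of the arms. If $\mu$ is the indicator of a tree, then $T^{\rm full}=4$. Some edge outside that tree has $\omega_k\le2/(n-2)$, so $T^\star\ge n-2$.

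For Gaussian means the picture is different. We have $d=2$, and attaching each vertex to its best predecessor shows that $w=\Omega(n\sqrt{\ln n})$. The expected ratio is therefore at most $8+O(1/\ln n)$.

**The additive term is needed.** Take $K$ single-arm actions with i.i.d. Laplace means. With high probability all gaps are $O(\sigma\ln K)$, so $T^\star\ge\sum_{x\ne i^\star}2\Delta_x^{-2}=\Omega(K/(\sigma\ln K)^2)$. The top spacing is of order $\sigma$, so $T^{\rm full}=O(\sigma^{-2})$ in probability. The term $K/\sigma^2$ is thus tight up to $\ln^2K$.

**Playing whole actions is needed.** Suppose that only one arm could be pulled per round, and let $\mathcal X$ consist of two disjoint actions of size $D$. The corresponding ratio would be $2D$ for every $\mu\in\Lambda$.

## 4 The Perturbed Elimination (`PE`) algorithm

`PE` fixes the coordinates of the best action in stages of increasing precision. Its decisions use a Gaussian perturbation of the empirical means.

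### 4.1 Covering the undecided arms

The routine `Cover`$(U,\nu)$ starts with $n_k=1$ for $k\in U$. In each step it calls the oracle to maximize $\sum_{k\in U}x_k/n_k$ over $\mathcal X$. If the maximum is at most $\nu$, it stops. Otherwise it plays the maximizer $x$ and adds $x_k$ to each $n_k$. This is the Frank–Wolfe step for $\sum_{k\in U}\ln\omega_k$.

**Lemma 1.** *For $U\neq\emptyset$ and $0<\nu\le1$, `Cover`$(U,\nu)$ plays at most $10|U|/\nu$ rounds.*

The proof is in Appendix B.1.

### 4.2 The algorithm

**Sampling rule.** The algorithm makes successive attempts, each on fresh data. Within an attempt, $N_k$ and $\hat\mu_k$ denote the current number of observations of arm $k$ and their mean.

---

**Algorithm 1:** `Attempt`$(\epsilon_0,\beta)$

Play at most $K$ actions that together contain all arms. Set $\mathcal X_0=\mathcal X$ and $U_0=[K]$. For $j=0,1,\dots$:

1. If $U_j=\emptyset$, return the only element of $\mathcal X_j$ as the candidate. Otherwise, if $\sum_{i\le j}4^i|U_i|>10K$, abort.
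2. Set $\epsilon_j=2^{-j}\epsilon_0$ and $\nu_j=\epsilon_j^2/(900\beta)$. Run `Cover`$(U_j,\nu_j)$.
3. Draw $Z'\sim\mathcal N(0,I)$ and set $\tilde\mu^j=\hat\mu+Z'/\sqrt N$.
4. For each $k\in U_j$, fix $x_k=1$ if $m_k^{\mathcal X_j}(\tilde\mu^j)>\epsilon_j$, and fix $x_k=0$ if $m_k^{\mathcal X_j}(\tilde\mu^j)<-\epsilon_j$. Let $\mathcal X_{j+1}$ be the resulting face and $U_{j+1}$ the set of arms not yet fixed.

---

Every face is nonempty, because a maximizer of $\langle\cdot,\tilde\mu^j\rangle$ over $\mathcal X_j$ survives step 4.

The algorithm has parameters $s\in(0,1]$ and $\gamma\in(0,1/2]$. Attempt $r=1,2,\dots$ uses
$$\epsilon_0=s2^{-r},\qquad\beta=\beta_r=\ln(220Kr^2/\gamma).$$

**Stopping and decision rule.** `PE` outputs the first candidate returned.

Verified `PE`, or `V-PE`, first tests the candidate $\hat\imath$. It replays every round of the attempt
$$R=\big\lceil\sqrt D+\ln(2r^2/\delta)/\beta_r\big\rceil$$
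times. Let $y^j$ be the empirical means computed only from the replays of the rounds up to the end of stage $j$. `V-PE` outputs $\hat\imath$ if, for every stage $j$,
$$\langle x-\hat\imath,y^j\rangle\le-\epsilon_j/4\qquad\text{for all }x\in\mathcal X_j\setminus\mathcal X_{j+1}.\tag{4}$$
Otherwise it starts the next attempt. Checking (4) takes one oracle call per fixed arm.

### 4.3 Non-asymptotic performance analysis

**Theorem 4.** *Let the prior be $\sigma$-smooth with $\sigma\le1$, and let $\delta\in(0,1/2]$. Put*
$$M=H_\sigma+K/\sigma^2,\qquad\ell(\gamma)=\ln(K/\gamma)+\ln\ln(eM).$$
*There is a universal constant $C$ such that the following hold.*

*(i) With probability at least $1-\delta$, `PE` with $(s,\gamma)=(\sigma,\delta)$ returns $i^\star(\mu)$ and satisfies $\tau\le CM\ell(\delta)$.*

*(ii) `V-PE` with $s=1$ is $\delta$-PAC. With probability at least $1-\gamma$, it satisfies $\tau\le CM(\ln\delta^{-1}+\sqrt D\,\ell(\gamma))$.*

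*(iii) Both algorithms make at most one oracle call per round, plus $O(K)$ calls per attempt.*

Proposition 2 and Markov's inequality give $M\le6T^{\rm full}/\eta+K/\sigma^2$ with probability at least $1-\eta$. This yields Theorem 2.

`PE` is correct only on average over the prior, so the usual lower bound does not apply to it. The next result, proved in Appendix C, covers both notions of correctness.

**Theorem 5.** *Let the prior be $\sigma$-smooth. Consider any algorithm with $\mathbb P[\hat\imath\ne i^\star(\mu)]\le\delta$, even one that knows the prior and observes all arms. Then*
$$\mathbb P\Big[T^{\rm full}\ge K/\sigma^2\ \text{ and }\ \tau\le\tfrac1{16}T^{\rm full}\ln\delta^{-1}\Big]\le6\delta^{1/4}.$$

Consider the regime $T^{\rm full}\ge K/\sigma^2$, and exclude an event of small constant probability. Then `PE` is within a constant factor of any such algorithm once $\ln\delta^{-1}\ge\ln K+\ln\ln(eM)$. The same holds for `V-PE` once $\ln\delta^{-1}\ge\sqrt D\,\ell(\gamma)$.

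**Proof sketch.** Theorem 4 is proved in full in Appendix B. Given the data, the true $\mu$ equals $\hat\mu+Z/\sqrt N$ for a standard Gaussian $Z$, up to an error of $1/(\sigma N_k)$ in coordinate $k$. So $\mu$ and $\tilde\mu^j$ give each margin nearly the same law. `Cover` makes each margin a $\sqrt{2\nu_j}$-Lipschitz function of $Z$, so this law is concentrated. A union bound over arms then suffices.

The replays inflate the conditional standard deviations by a factor $\sqrt{1+1/R}$. Taking $R\ge\sqrt D$ makes this inflation harmless.

## 5 Related Work

**Combinatorial pure exploration.** Arm gaps and accept/reject elimination with a constrained oracle come from [CLK+14]. For single-arm pulls, [CGL+17] shows that a factor $\ln|\mathcal X|$ over the instance lower bound is necessary in the worst case. The works [CK19, KJKJ20] replace this factor by geometric quantities. Posterior sampling is used for such problems in [WZ22], and verification with fresh samples in [Kar16, CGL+17].

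For semi-bandits, CombGame [JMKK21] is asymptotically optimal given an oracle for $F_\mu$. The bound stated for P-FWS [TWPL23] has the exact leading constant, which ours lacks. Its additive term is of order $K^{26}D^{40}\|\mu\|_\infty^{20}/\Delta_{\min}^{20}$.

We do not use the algorithmic guarantees of [TWPL23], whose Lemma 3 does not hold as stated. Take three single-arm actions, $\omega=(\frac12,\frac13,\frac16)$ and $\mu=(0,-\sqrt5,-\sqrt8)$. The two dual functions are $\sqrt5\alpha-\frac52\alpha^2$ and $\sqrt8\alpha-4\alpha^2$. Both have maximum $\frac12$, attained at different points. By concavity, the average regret against best responses stays bounded away from zero.

**Random instances.** The threshold $\theta$ in Proposition 2 is the one used in isolation lemmas [MVV87, BV06]. Friedlander [Fri26] bounds the lower tails of the optimality gap and the $\ell_\infty$ stability radius in the smoothed model of [ST04]. Proposition 2 instead compares the Euclidean radius with the arm gaps of the same instance. Correctness averaged over a prior is studied for unstructured bandits in [JKY24]. The fact that a posterior sample has the same law as the truth underlies [RVR14]. We know of no earlier comparison of $T^\star$ with $T^{\rm full}$ on random instances.

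**Tools.** Applying (3) along lines and summing over directions is a method of Davies [Dav99]. Proposition 1 is a weighted form of the Kiefer–Wolfowitz argument [KW60], which was used for semi-bandits in [WKJ21]. `Cover` is a version of Wynn's design algorithm [Wyn70].

## 6 Conclusion

For every action set, a smoothed instance is on average no harder with semi-bandit feedback than with full information, up to a constant factor and an additive $O(K/\sigma^2)$. An elimination algorithm nearly attains this bound using only linear maximization. We do not know the best constant in Theorem 3. We also do not know whether the factor $\sqrt D$ is necessary when correctness is required on every instance.

## A Results on the characteristic time

### A.1 Proof of Proposition 1

The lower bound follows from (1) and $\omega\le\mathbf 1$.

For $c\in\mathbb R^K_{>0}$, let $\omega\in\Sigma_+$ maximize $\sum_kc_k\ln\omega_k$. The derivative toward any action $x$ is nonpositive, so $\sum_kc_kx_k/\omega_k\le\sum_kc_k$. Adding this inequality for $x$ and for $i^\star$ gives
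$$2\sum_{k\in S_x}\frac{c_k}{\omega_k}\le4\sum_kc_k.\tag{5}$$
Taking $c_k=\epsilon^{-2}$ shows that $T^\star_{>\epsilon}\le4K/\epsilon^2$.

Next take $c_k=g_k^{-2}\mathbb 1\{g_k\le\epsilon\}+\xi$ with $\xi>0$. If $\Delta_x\le\epsilon$ and $k\in S_x$, then $g_k\le\Delta_x\le\epsilon$, so $c_k\ge\Delta_x^{-2}$. By (5), all terms of (1) with $\Delta_x\le\epsilon$ are at most $a=4H_\epsilon+4K\xi$ at $\omega$.

Choose $\omega'\in\Sigma_+$ at which all other terms are at most $b=T^\star_{>\epsilon}+\xi$. At $(a\omega+b\omega')/(a+b)$, every term is at most $a+b$. Let $\xi\to0$. The last claim follows by taking $\epsilon$ larger than all gaps. ∎

### A.2 Proof of Theorem 3 (ii)

Let $p$ be the standard Gaussian density. Apply (3) to $\rho\sqrt p$ along the lines used in Proposition 2, with $b\to\infty$. Since $\rho$ is positively homogeneous, $\langle\nabla\rho,\mu\rangle=\rho$. Polar coordinates give $\mathbb E[\rho^2\|\mu\|_2^2]=(K+2)\mathbb E\rho^2$. Hence
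$$\mathbb E[H\rho^2]\le\mathbb E\|2\nabla\rho-\rho\mu\|_2^2=4+(K-2)\,\mathbb E\rho^2 .$$
Because $T^\star/T^{\rm full}\le2H\rho^2$, it remains to show that $\mathbb E\rho^2\le16d/w^2$.

The cone of $i^\star$ is cut out by the vertices adjacent to $i^\star$, so the minimum in (2) may be restricted to them. Thus $\|\nabla\rho\|_1\le\sqrt d$ almost everywhere.

Let $h(\mu)=\max_x\langle x,\mu\rangle$, so that $\nabla h=i^\star\in\{0,1\}^K$. The field $\rho^2i^\star$ is locally Lipschitz, because $\rho$ vanishes wherever $i^\star$ changes. Gaussian integration by parts gives
$$\mathbb E[\rho^2h]=\mathbb E[2\rho\langle\nabla\rho,i^\star\rangle]\le2\sqrt d\,\mathbb E\rho .$$

For locally Lipschitz functions with square-integrable gradients, the covariance identity [BGH01] reads
$$\mathrm{Cov}(f,h)=\int_0^1\mathbb E\big\langle\nabla f(\mu),\nabla h(t\mu+\sqrt{1-t^2}\,\mu')\big\rangle dt,$$
where $\mu'$ is an independent copy of $\mu$. With $f=\rho^2$ it gives $|\mathrm{Cov}(\rho^2,h)|\le2\sqrt d\,\mathbb E\rho$. Therefore
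$$w\,\mathbb E\rho^2=\mathbb E[\rho^2h]-\mathrm{Cov}(\rho^2,h)\le4\sqrt d\,(\mathbb E\rho^2)^{1/2}.\qquad∎$$

## B Analysis of `PE`

For the analysis, imagine that all attempts and all their replays are carried out, independently given $\mu$. A *history* refers to one attempt and excludes its replays.

### B.1 Proof of Lemma 1

Let $u=|U|$, and let $\omega^\star\in\Sigma$ maximize $\prod_{k\in U}\omega_k$. After $t$ rounds, define
$$G_t=\prod_{k\in U}\Big(\frac{n_k}{\omega^\star_k}\Big)^{1/u},\qquad Q_t=\max_{x\in\mathcal X}\sum_{k\in U}\frac{x_k}{n_k}.$$
On $U$, the vector $n$ is dominated by a sum of $t+u$ actions, so $G_t\le t+u$. By the AM–GM inequality, $Q_t\ge\sum_{k\in U}\omega_k^\star/n_k\ge u/G_t$.

Since $\ln(1+z)\ge z/2$ on $[0,1]$, each round played satisfies
$$\ln(G_{t+1}/G_t)\ge Q_t/(2u).$$
It follows that $G_{t+1}\ge G_t+1/2$, and so $G_t\ge t/2$.

Suppose that $2t$ rounds are played, where $t=\lceil4u/\nu\rceil\ge u$. Before each of them the maximum exceeded $\nu$, so
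$$\ln6\ge\ln(G_{2t}/G_t)\ge t\nu/(2u)\ge2 .$$
This is false. Hence fewer than $2t\le10u/\nu$ rounds are played. ∎

Two actions of $\mathcal X_j$ differ only on $U_j$, and $N_k\ge n_k$. So after step 2 of stage $j$,
$$\sum_{k:\,x_k\ne x_k'}\frac1{N_k}\le2\nu_j\qquad\text{for all }x,x'\in\mathcal X_j.\tag{6}$$
By Lemma 1 and the abort rule, every attempt lasts $O(\beta K/\epsilon_0^2)$ rounds, excluding replays. Its executed stages satisfy $\sum_j|U_j|\le10K$. Each margin takes two oracle calls, which proves Theorem 4 (iii).

### B.2 $\delta$-correctness of `V-PE`

Fix $\mu\in\Lambda$, and condition on the entire history of attempt $r$. Suppose that it returns $\hat\imath\ne i^\star$, and let $j$ be the stage with $i^\star\in\mathcal X_j\setminus\mathcal X_{j+1}$.

The variable $\langle i^\star-\hat\imath,y^j\rangle$ is Gaussian with positive mean. By (6), its variance is at most $2\nu_j/R$. So (4) holds with probability at most
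$$\exp\big(-R\epsilon_j^2/(64\nu_j)\big)\le e^{-R\beta_r}\le\delta/(2r^2).$$
These bounds sum to less than $\delta$.

Stage 0 ensures that $N_k\ge1/\nu_0$ for all $k$. As $r\to\infty$, both $\tilde\mu^0$ and $y^0$ therefore converge to $\mu$ in probability, while $\epsilon_0\to0$. With probability tending to one, stage 0 fixes all arms correctly and (4) holds. Hence `V-PE` stops almost surely.

### B.3 Concentration under the posterior

**Lemma 2.** *Under a $\sigma$-smooth prior, condition on the history up to step 2 or step 3 of a stage. Then $\mu=\hat\mu+Z/\sqrt N+\zeta$, where $Z\sim\mathcal N(0,I)$ and $|\zeta_k|\le1/(\sigma N_k)$ for all $k$.*

**Proof.** The algorithm's choices depend on $\mu$ only through past observations. The posterior density is therefore proportional to $p(\mu)\prod_ke^{-N_k(\mu_k-\hat\mu_k)^2/2}$.

Given also $\mu_1,\dots,\mu_{k-1}$, the density of $\mu_k$ is proportional to $q(z)e^{-N_k(z-\hat\mu_k)^2/2}$. Here $q$ is an integral of $p$ over the later coordinates, with weights independent of $z$. So $\ln q$ is $1/\sigma$-Lipschitz.

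Consequently $q(z)e^{-z/\sigma}$ is nonincreasing and $q(z)e^{z/\sigma}$ is nondecreasing. These are, up to constants, the likelihood ratios with respect to $\mathcal N(\hat\mu_k\pm1/(\sigma N_k),1/N_k)$. Monotone likelihood ratios imply stochastic ordering, so the conditional distribution function $\Psi_k$ satisfies
$$\Phi\Big(\sqrt{N_k}\big(z-\hat\mu_k-\tfrac1{\sigma N_k}\big)\Big)\le\Psi_k(z)\le\Phi\Big(\sqrt{N_k}\big(z-\hat\mu_k+\tfrac1{\sigma N_k}\big)\Big),$$
where $\Phi$ is the standard normal distribution function. The variables $Z_k=\Phi^{-1}(\Psi_k(\mu_k))$ are independent standard normals and satisfy the claim. ∎

Call $\psi:\mathbb R^K\to\mathbb R$ *admissible* at stage $j$ if
$$|\psi(\lambda)-\psi(\lambda')|\le\max_{x,x'\in\mathcal X_j}\langle x-x',\lambda-\lambda'\rangle\quad\text{for all }\lambda,\lambda' .$$
A difference of two maxima of $\langle x,\lambda\rangle$ over nonempty subsets of $\mathcal X_j$ is admissible. In particular, so is every finite margin on $\mathcal X_j$.

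**Lemma 3.** *Suppose that $\epsilon_j\le\sigma$. Let $\psi$ be admissible and determined by the history being conditioned on.*

*(a) Given the history up to step 2 of stage $j$, $|\psi(\tilde\mu^j)-\psi(\mu)|\le\epsilon_j/4$ except with probability $4e^{-\beta}$.*

*(b) Given the history up to step 3 of stage $j$, $|\psi(y^j)-\psi(\mu)|\le\epsilon_j/4$ except with probability $6e^{-\beta}$.*

**Proof.** Write $\nu=\nu_j$ and $\phi(z)=\psi(\hat\mu+z/\sqrt N)$. By (6) and Cauchy–Schwarz, $\phi$ is $\sqrt{2\nu}$-Lipschitz.

An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$ [BLM13, Theorem 5.6]. So for any standard Gaussian vector $W$,
$$\mathbb P\big[|\phi(W)-\mathbb E\phi(W)|>2\sqrt{\nu\beta}\,\big]\le2e^{-\beta}.\tag{7}$$
Also by (6), adding the vector $\zeta$ of Lemma 2 to the argument of $\psi$ changes its value by at most $2\nu/\sigma$.

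(a) We have $\psi(\tilde\mu^j)=\phi(Z')$ and $|\psi(\mu)-\phi(Z)|\le2\nu/\sigma$. Applying (7) to $Z$ and $Z'$ bounds the difference by $4\sqrt{\nu\beta}+2\nu/\sigma$.

(b) We have $y^j=\mu+Z''/\sqrt{RN}$, where $Z''$ is standard Gaussian and independent of $\mu$. Thus
$$y^j=\hat\mu+aW/\sqrt N+\zeta,\qquad a=\sqrt{1+1/R},$$
where $W=(Z+Z''/\sqrt R)/a$ is standard Gaussian.

Since $\beta\ge\ln K$, we have $\|W\|_\infty\le2\sqrt\beta$ except with probability $2Ke^{-2\beta}\le2e^{-\beta}$. Two actions differ on at most $2D$ arms. So on that event, (6) and Cauchy–Schwarz give
$$|\phi(aW)-\phi(W)|\le\frac1{2R}\cdot2\sqrt\beta\cdot\sqrt{2D\cdot2\nu}\le2\sqrt{\nu\beta}.$$
Applying (7) to $Z$ and $W$ bounds the total difference by $6\sqrt{\nu\beta}+4\nu/\sigma$.

In both cases, the bound is at most $\epsilon_j/5+\epsilon_j/225<\epsilon_j/4$. ∎

### B.4 Sample complexity (Theorem 4 (i) and (ii))

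**Good events.** Consider an attempt with $\epsilon_0\le\sigma/2$. At stage $j$, let $x^j$ be the lexicographically first action of $\mathcal X_j$, and put
$$\psi_j(\lambda)=\max_{x\in\mathcal X_j\setminus\mathcal X_{j+1}}\langle x-x^j,\lambda\rangle .$$
Call the attempt *good* if every executed stage satisfies the following three conditions.

- **(G1)** $|m_k^{\mathcal X_j}(\tilde\mu^j)-m_k^{\mathcal X_j}(\mu)|\le\epsilon_j/4$ for all $k\in U_j$ with finite margin.
- **(G2)** $|\psi_j(y^j)-\psi_j(\mu)|\le\epsilon_j/4$, if $\mathcal X_{j+1}\ne\mathcal X_j$.
- **(G3)** $\langle x^j-i^\star,y^j-\mu\rangle\le\epsilon_j/4$, if $i^\star\in\mathcal X_j$.

Lemma 3 controls (G1) and (G2). Given $\mu$ and the history, the variable in (G3) is a centered Gaussian of variance at most $2\nu_j$. So (G3) fails with probability at most $e^{-\beta}$.

Given its past, an executed stage therefore fails with probability at most $(4|U_j|+7)e^{-\beta}\le11|U_j|e^{-\beta}$. Since $\sum_j|U_j|\le10K$, attempt $r$ is good except with probability $110Ke^{-\beta_r}=\gamma/(2r^2)$. Hence, with probability at least $1-\gamma$, all attempts with $\epsilon_0\le\sigma/2$ are good.

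**A good attempt makes no mistake.** Suppose that $i^\star\in\mathcal X_j$. By (G1), an arm fixed at stage $j$ has a true margin of the same sign and of absolute value above $3\epsilon_j/4$. So $i^\star\in\mathcal X_{j+1}$, and every action in $\mathcal X_j\setminus\mathcal X_{j+1}$ has gap above $3\epsilon_j/4$. By induction, any returned candidate is $i^\star$.

This candidate passes (4). Indeed, by (G2) and (G3),
$$\max_{x\in\mathcal X_j\setminus\mathcal X_{j+1}}\langle x-i^\star,y^j\rangle=\psi_j(y^j)+\langle x^j-i^\star,y^j\rangle\le-\frac{3\epsilon_j}4+\frac{\epsilon_j}4+\frac{\epsilon_j}4 .$$

**A good attempt with $\epsilon_0^2H_\sigma\le K$ does not abort.** Let $j\ge1$ and $k\in U_j$. Since $i^\star\in\mathcal X_{j-1}$, condition (G1) gives
$$g_k\le|m_k^{\mathcal X_{j-1}}(\mu)|\le\tfrac54\epsilon_{j-1}=\tfrac52\epsilon_j\le\sigma .$$
Thus $4^j\le\frac{25}4\epsilon_0^2g_k^{-2}$. Summing a geometric series for each arm yields
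$$\sum_j4^j|U_j|\le K+\tfrac{25}3\epsilon_0^2H_\sigma\le10K .$$

**Putting things together.** Let $r^\star$ be the first attempt with $\epsilon_0^2\le K/(4M)$. It has $\epsilon_0\le\sigma/2$ and $\epsilon_0^2H_\sigma\le K$. So with probability at least $1-\gamma$, both algorithms stop by the end of this attempt.

Since $s\ge\sigma$, attempt $r^\star$ has $\epsilon_0^2\ge K/(16M)$. Since $s\le1$, this gives $r^\star\le\log_2(4\sqrt M)$ and $\beta_{r^\star}=O(\ell(\gamma))$. The bounds on the lengths of the attempts grow geometrically, so they sum to $O(M\beta_{r^\star})$.

For `PE`, all attempts have $\epsilon_0\le\sigma/2$, so its output is correct on the same event. This proves (i).

For `V-PE`, the replays replace $\beta_r$ in these bounds by
$$(1+R)\beta_r\le(2+\sqrt D)\beta_r+\ln(2r^2/\delta).$$
Together with Appendix B.2, this proves (ii). ∎

## C Sample complexity lower bound

We prove Theorem 5. Let $\mathcal C_i$ be the open cone on which action $i$ is uniquely optimal. For $\mu\in\mathcal C_i$, take the lexicographically first minimizer $x$ in (2). Let $\lambda(\mu)$ be the reflection of $\mu$ in the hyperplane $\langle i-x,\cdot\rangle=0$. Then $\|\lambda(\mu)-\mu\|_2=2\rho(\mu)$, and $i$ is not optimal at $\lambda(\mu)$.

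The midpoint of $\mu$ and $\lambda(\mu)$ lies in the closure of $\mathcal C_i$, and the hyperplane supports the cone there. So this midpoint is the projection of $\lambda(\mu)$ onto the closed cone, and $\lambda(\mu)$ determines $\mu$ within $\mathcal C_i$. The map $\lambda$ is thus injective on $\mathcal C_i$. Being piecewise a reflection, it preserves Lebesgue measure there.

Let $\mathcal G=\{\mu:T^{\rm full}(\mu)\ge K/\sigma^2\}$. On $\mathcal G$ we have $\|\lambda(\mu)-\mu\|_1\le2\rho\sqrt K<3\sigma$, so $p(\mu)\le e^3p(\lambda(\mu))$. Changing variables in each cone gives
$$\int_{\mathcal G}\mathbb P_{\lambda(\mu)}[\hat\imath=i^\star(\mu)]\,p(\mu)\,d\mu\le e^3\sum_i\int_{\{\lambda:\ i\text{ not optimal}\}}\mathbb P_\lambda[\hat\imath=i]\,p(\lambda)\,d\lambda\le e^3\delta.\tag{8}$$

Fix $\mu$, and let $t=\lfloor T^{\rm full}(\mu)\ln(1/\delta)/16\rfloor$. The event $A_\mu=\{\tau\le t,\ \hat\imath=i^\star(\mu)\}$ depends only on the first $t$ reward vectors and the algorithm's own randomness.

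Under $\lambda(\mu)$, the likelihood ratio of these vectors has second moment $e^{4t\rho^2}\le\delta^{-1/2}$. By Cauchy–Schwarz,
$$\mathbb P_\mu[A_\mu]\le\delta^{-1/4}\,\mathbb P_{\lambda(\mu)}[\hat\imath=i^\star(\mu)]^{1/2}.$$
Integrating over $\mathcal G$, and using Jensen's inequality and (8), bounds the integral by $e^{3/2}\delta^{1/4}$. Adding the error probability $\delta$ gives a total of at most $6\delta^{1/4}$. ∎
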